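# Not All Who Wander Learn: The Sampling Budget of Random-Walk Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph foundation model Wander approximates the Bayes-optimal predictor once it samples enough random walks. We determine how many steps are enough for node classification on a sparse two-relation graph with $n$ nodes and $n^\gamma$ labels. The required budget is $n^{\beta+o(1)}$ for an explicit $\beta$. Below this exponent, no network fed by Wander's sampler beats guessing. Above it, three layers of sufficient capacity recover the Bayes-optimal predictor. The exponent is less than one exactly when $\lambda^2\,\mathbb E[N^{1/(2-\gamma)}]>1$, where $\lambda$ is the signal on an edge and $N$ is the branching number along a walk. We also find the best exponent among all samplers that adapt to graph structure. The two exponents agree on regular graphs. On irregular graphs, Wander's sampler can need $n^{1-o(1)}$ steps where another sampler needs $n^\varepsilon$.

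## 1 Introduction

Random-walk graph models see edges only through sampled walks. To classify a node, Wander (Tichelman et al., 2026) starts half of its non-backtracking walks at the query and half at labeled context nodes. Its structural cost is proportional to the number of steps. Its universality theorem shows that some finite budget suffices, while its experiments choose budgets from graph size and find that targeted sampling helps when labels are sparse. Two questions remain: *how many steps does this sampler need for a given number of labels? How much could a different sampler save?*

We answer both for the censored block model, a standard prior that combines node labels with edge types.

**Table 1.** The budget exponent is $\min\{1,\frac{1-\gamma}{a},\frac{1-\gamma}{2a}+\frac\gamma2\}$, where $a$ depends on the sampler.

| Sampler | Equation for $a$ | Exponent below one iff |
|---|---|---|
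| Wander's walks | $\lambda^2\,\mathbb E[N^{1-a}]=1$ | $\lambda^2\,\mathbb E[N^{1/(2-\gamma)}]>1$ |
| Best structural sampler | $\lambda^2(\mathbb EN)^{1-a}=1$ | $\lambda^2(\mathbb EN)^{1/(2-\gamma)}>1$ |

**(1) An exact trade-off between labels and steps.** We find the exponent of Wander's sampler (Theorem 1). The lower bound holds for every depth, width, walk length and number of inference samples.

**(2) An optimal sampler.** Depth-limited tours are optimal among samplers that adapt to structure, for every $\gamma$ (Theorem 2). Their advantage can be almost linear in $n$ (Corollary 3).

**(3) A realization within Wander.** Three layers attain both exponents (Proposition 4).

## 2 Related work

**Random walks for graph learning.** Kim et al. (2025) prove universality using walks that cover the graph. Tichelman et al. (2026) use walks of length $n$ that jointly witness every edge. Neither result addresses budgets smaller than the graph.

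**Inference on sparse graphs.** The censored block model is studied by Heimlicher et al. (2012) and Abbe et al. (2014). Our upper bounds adapt self-avoiding-path estimators (Massoulié, 2014; Mossel et al., 2018) and their refinement by belief propagation (Mossel et al., 2016). Our lower bounds start from information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). The main work is to control percolation on a sampled subgraph with polynomially many cycles.

**Sublinear algorithms.** The closest earlier result is due to Chiplunkar et al. (2018). On regular graphs without labels, they show that detecting the signal at noise rate $\epsilon$ takes $n^{1/2+\Theta(\epsilon)}$ queries, even for algorithms that adapt to edge types. Basu et al. (2026) study query-limited recovery at logarithmic degree. Wan and Xu (2026) also consider the effect of noise on the birthday scale. We have not compared our bounds with theirs in detail, and claim no priority for the endpoint $\gamma=0$ of Theorem 2. To our knowledge, the walk exponent, the dependence on $\gamma$ and the separation are new.

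**Dimension drop.** Random walks on an irregular tree concentrate on a thin set of paths (Lyons et al., 1995). This effect delays mixing (Ben-Hamou and Salez, 2017), and it also causes our separation.

## 3 Preliminaries

**The prior.** Fix $\Delta$ and a random variable $N$ on $\{2,\dots,\Delta-1\}$, with mean $d$. Let $G=(V,E)$ be a uniform simple graph on $n$ nodes with prescribed degrees in $\{3,\dots,\Delta\}$. The fraction of half-edges at nodes of degree $k+1$ is $(1+o(1/\log n))\Pr[N=k]$.

Labels $Y_v\in\{\pm1\}$ are independent and uniform. The edge $uv$ has relation type
$$r_{uv}=Y_uY_v\xi_{uv},$$
where the $\xi_e\in\{\pm1\}$ are independent with mean $\lambda\in(0,1)$. Write $\theta=\lambda^2$ and assume the Kesten–Stigum condition $d\theta>1$.

**The Bayes-optimal predictor.** Labels are observed on a fixed set $\Lambda$ of size $\ell=n^{\gamma+o(1)}$, where $\ell\to\infty$ and $0\le\gamma<1$. For a fixed query $q\notin\Lambda$, put
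$$M^\star=\mathbb E[Y_q\mid G,r,Y_\Lambda].$$
This predictor is nontrivial: $\liminf\mathbb E(M^\star)^2>0$ by Lemma 5. Our predictors are invariant under swapping the two relation names, so the results also hold when those names are hidden.

**Samplers.** A *structural sampler* with budget $B$ knows $q$, $\Lambda$ and the degrees. It makes at most $B$ adaptive, possibly randomized queries, each returning the other end of a half-edge. It does not read relation types or label values. Its *trace* $H$ is the set of revealed edges. A *predictor* may use the sampler's whole record, the types on $H$, and $Y_\Lambda$.

*Wander's sampler* draws $K$ walks from $q$ and $K$ walks from independent uniform nodes of $\Lambda$. Each takes $S$ uniform non-backtracking steps, so $B=2KS$. Here $K$ pools all layers and inference samples, including walks later discarded by a filter. Every Wander node classifier using these walks is a predictor in this sense.

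**Budget exponent.** A class of samplers has *budget exponent* $\beta_0$ if both of the following hold.

- For $\beta<\beta_0$, every predictor based on a sampler in the class with budget at most $n^\beta$ has accuracy $1/2+o(1)$.
- For $\beta>\beta_0$, some such predictor $f$ satisfies $\mathbb E(f-M^\star)^2\to0$.

## 4 The budget of Wander's sampler

Define $s,\kappa\in(0,1)$ by
$$\theta\,\mathbb E[N^{1-s}]=1,\qquad \theta\,d^{1-\kappa}=1,$$
and put
$$\beta^\star(a,\gamma)=\min\Big\{1,\ \frac{1-\gamma}{a},\ \frac{1-\gamma}{2a}+\frac\gamma2\Big\}.$$
All proofs are given in Appendix A.

**Theorem 1.** *Wander's sampler, with arbitrary $K$ and $S$, has budget exponent $\beta^\star(s,\gamma)$. This is less than one if and only if $\lambda^2\,\mathbb E[N^{1/(2-\gamma)}]>1$.*

For intuition, a path of length $t$ carries information $\theta^t$. Taking $K$ walks from a node covers the paths of probability at least $1/K$, whose total information is about $K^s$. The labeled nodes share their walks and contribute about $\ell(1+K/\ell)^s$. Two paths meet with probability about $1/n$, so prediction should become possible when
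$$K^s\cdot\ell(1+K/\ell)^s\approx n.$$
The lower bound must show that chains of many intersecting walks do no better.

## 5 An optimal sampler

A *tour of depth $t$* from $v$ is a closed walk that traverses twice each edge incident to a node within distance $t-1$ of $v$. Breadth-first search finds these edges with one query each. The *tour sampler* takes one tour from $q$ and a shallower, possibly empty, tour from every labeled node.

**Theorem 2.** *The class of all structural samplers has budget exponent $\beta^\star(\kappa,\gamma)$, and the tour sampler attains it.*

**Corollary 3.** *If $\beta^\star(\kappa,\gamma)<1$, then Wander's sampler attains the optimal exponent if and only if $N$ is constant. For every $\varepsilon>0$, there are $N,\lambda,\gamma$ for which its exponent is $1$ and the optimal exponent is below $\varepsilon$.*

For example, let $\lambda^2=1/2$, with $N=100$ with probability $0.1$ and $N=2$ otherwise. About one node in 300 is then a hub. At $\gamma=0$, the exponent is about $0.90$ for walks and $0.70$ for tours.

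## 6 Realization in Wander

We use the capacity assumptions (A2)–(A5) of Tichelman et al. (2026): the intra-node processor, sequence processor and consensus protocol can retain their inputs injectively, and the output head is universal. We also let the intra-node processor attach independent random tags to nodes, as in Abboud et al. (2021).

**Proposition 4.** *Under these assumptions, three-layer Wander models attain the upper bounds of Theorems 1 and 2 with the respective samplers.*

## 7 Conclusion

On this prior, the cost of Wander's sampler depends on a fractional moment of the branching number, while the optimal cost depends on its mean. No increase in network capacity closes the gap.

The results concern one query, bounded degrees of at least three, and structure independent of the labels. The upper bounds concern expressivity and say nothing about training. We do not treat samplers that read relation types, or the stochastic block models used in Wander's pretraining.

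## Appendix A: Theoretical analysis

### A.1 Conventions and cited results

We compute in the configuration model, a uniform matching of the half-edges. It is simple with probability bounded below, so upper bounds on probabilities and second moments transfer to $G$ up to a constant factor. Paths are self-avoiding and specify their half-edges. Write $N(v)=\deg(v)-1$, and write "whp" for probability $1-o(1)$.

Any $t=O(\log n)$ disjoint pairs of half-edges are all matched with probability $(1+o(1))(2|E|)^{-t}$. This gives the following *counting rule* for expected weighted path counts.

- An inner node with weight $w(N(v))$ contributes $(1+o(1/\log n))\,\mathbb E[Nw(N)]$. This remains true if we exclude $\Lambda$ and $O(\log n)$ further nodes.
- A final node contributes $1+o(1)$ if it is unrestricted, and $O(1/n)$ if it is prescribed.
- A final node required to be labeled contributes $(1+o(1))\rho$, where $\rho=\Theta(\ell/n)$ is the fraction of half-edges at $\Lambda$.

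We use three known results.

**(F1) Information percolation** (Abbe and Boix-Adserà, 2020). For a fixed graph $H$, the quantity $\mathbb E\big[\mathbb E[Y_q\mid r_H,Y_\Lambda]^2\big]$ is at most the probability that $q$ connects to $\Lambda$ when each edge of $H$ is independently open with probability $\theta$. Structural samplers are independent of $(Y,\xi)$, so this applies conditionally on their record.

**(F2) Mixing** (Ben-Hamou and Salez, 2017; Lubetzky and Sly, 2010, for constant $N$). Whp, the non-backtracking walk on $G$ has worst-case total-variation mixing time $O(\log n)$. Hence, after at least $\log^3n$ steps, it is within $n^{-2}$ of uniform on directed edges.

**(F3) Robust reconstruction** (Yu and Polyanskiy, 2022, Theorem 1). Broadcast a sign with edge correlation $\lambda$ on a Galton–Watson tree with offspring $N$ and a fixed root degree. Observe the signs at depth $R$ through independent copies of a nontrivial binary-input symmetric channel. As $R\to\infty$, the second moment of the root's posterior mean has a limit that does not depend on the channel. The limit is positive when $d\theta>1$ (Kesten and Stigum, 1966).

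### A.2 Upper bounds

We first identify families of paths that suffice for optimal prediction. A *block rule* consists of an even integer $m$ and a set $\mathcal A\subseteq\{2,\dots,\Delta-1\}^m$. Put
$$\nu=\sum_{k\in\mathcal A}\prod_{i=1}^m k_i\Pr[N=k_i],\qquad g=\theta^m\nu.$$
Given $J$ and an even $R$, a path $q=v_0,\dots,v_{R+Jm}$ is *admissible* if its last node is its only labeled node and all $J$ consecutive blocks of $(N(v_R),\dots,N(v_{R+Jm-1}))$ lie in $\mathcal A$.

For a subgraph $H$ chosen independently of $(Y,\xi)$, let $f_H$ be the posterior mean of $Y_q$ given $H$, its observed labels, and its types up to a global swap. Additionally revealing $G$ and $Y_\Lambda$ does not change $f_H$.

**Lemma 5 (Sufficient paths).** *Suppose $g>1$, $J=O(\log n)$ and $g^J\ell/n\to\infty$. Suppose that, for every fixed even $R$, whp $H$ contains all admissible paths and all paths of length $R$ from $q$. Then $\mathbb E(f_H-M^\star)^2\to0$. Moreover, $\liminf\mathbb E(M^\star)^2>0$.*

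*Proof.* Passing to subsequences, assume $\deg(q)$ is constant. Explore to depth $R$ from $q$. Whp this gives a tree without labeled nodes, and we condition on it.

For a leaf $v$, let $P$ range over its continuations to admissible paths. For fixed $j$, let $Q$ range over its unlabeled continuations consisting of $j$ blocks in $\mathcal A$. In both cases exclude continuations that re-enter the tree. Define
$$X_v=\frac{\sum_PY_{\mathrm{end}(P)}\prod_{e\in P}r_e}{\rho(\lambda^m\nu)^J},\qquad X_v^{(j)}=\frac{\sum_QY_{\mathrm{end}(Q)}\prod_{e\in Q}r_e}{(\lambda^m\nu)^j}.$$
Each summand equals $Y_v\prod\xi_e$. Therefore
$$\mathbb EX_v^2=(\rho\nu^J)^{-2}\sum_{P,P'}\Pr[P\cup P'\subseteq G]\,\theta^{-|P\cap P'|}.$$

Fix $P$ and cut $P'$ into stretches along $P$ and detours off $P$. By the counting rule, a detour with $u$ edges contributes $O(\nu^{u/m})$. It has a further factor $\rho$ if it ends at a new labeled node, or $O(1/n)$ if it returns to a prescribed node of $P$. The endpoints and length of a detour have $O(\log^3n)$ choices. After normalization, sharing $u$ edges gives the factor $g^{-u/m}\le1$. The contributions are as follows.

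- Pairs with $P'=P$ contribute $O(1/(\rho g^J))=o(1)$.
- Pairs with one detour and the same last node contribute $O(\ell^{-1}\sum_u(u+1)g^{-u/m})=o(1)$.
- All other pairs with a returning detour contribute $(\log n)^{O(1)}/n$ in total.
- Pairs that share a prefix of length $u$ and never meet again contribute $O(g^{-u/m})$.

In the last case with $u<jm$, summing over the remaining blocks cancels their normalization up to $1+o(1)$. What remains is a corresponding term of $\mathbb E(X_v^{(j)})^2$. Thus
$$\mathbb EX_v^2\le\mathbb E(X_v^{(j)})^2+O(g^{-j})+o(1).$$
All terms of $\mathbb EX_vX_v^{(j)}$ are nonnegative. Keeping the tree-shaped pairs gives $\mathbb EX_vX_v^{(j)}\ge\mathbb E(X_v^{(j)})^2-o(1)$. Hence
$$\mathbb E(X_v-X_v^{(j)})^2=O(g^{-j})+o(1).$$

The neighborhood of $q$ converges to the Galton–Watson tree. On that tree, $Y_vX_v^{(j)}$ is an $L^2$-bounded martingale in $j$ with mean one. So, jointly with the tree to depth $R$, the variables $X_v$ converge in law to $Y_vW_v$. Here the $W_v$ are i.i.d. with mean one, independent of the labels and noise down to depth $R$.

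Multiply $X_v$ by the product of the types from $q$ to $v$. The resulting variables are swap-invariant because $R+Jm$ is even. In the limit they are the observations in (F3), through the nontrivial channel $y\mapsto yW$.

Let $b'_R$ be the second moment of the posterior mean for this channel, and $b_R$ the same quantity for exact observations. Approximating the posterior mean by bounded continuous functions and using the optimality of $f_H$ gives $\mathbb Ef_H^2\ge b'_R-o(1)$. Revealing the labels at depth $R$ makes the outside irrelevant, so $\mathbb E(M^\star)^2\le b_R+o(1)$. Since $f_H$ is a conditional expectation of $M^\star$,
$$\mathbb E(f_H-M^\star)^2\le b_R-b'_R+o(1).$$
Both claims follow from (F3) as $R\to\infty$. ∎

**Proof of the upper bound in Theorem 1.** Take $S=\lceil\log^3n\rceil$ and $K=\lfloor n^\beta/(2S)\rfloor$. If $\beta>1$, then (F2) shows that whp the walks from $q$ cover every edge. Apply Lemma 5 with all blocks allowed and $J$ a large multiple of $\log n$.

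Otherwise, $\beta>\beta^\star(s,\gamma)$ means
$$s\big(\beta+(\beta-\gamma)_+\big)+\gamma>1.\tag{1}$$
The numbers $\theta k^{1-s}\Pr[N=k]$ form a probability distribution. Let $\alpha>0$ be the mean of $\log k$ under it. For small $\eta>0$, take
$$\mathcal A=\Big\{k:\Big|\sum_i\log k_i-\alpha m\Big|\le\eta m\Big\}.$$
Then $g$ is the expectation of $\mathbf 1_{\mathcal A}\prod k_i^s$ under the product distribution. The law of large numbers gives $g\ge e^{s(\alpha-2\eta)m}$ for large even $m$. Set $J=J_0+J_1$, where
$$J_0=\Big\lfloor\frac{(\beta-\eta)\log n}{(\alpha+\eta)m}\Big\rfloor,\qquad J_1=\Big\lfloor\frac{(\beta-\gamma-\eta)_+\log n}{(\alpha+\eta)m}\Big\rfloor.$$
By (1), $g^J\ell/n\to\infty$ for small $\eta$.

A query walk follows the first $R+J_0m$ edges of a given admissible path with probability at least $n^{-\beta+\eta-o(1)}$. If $J_1>0$, the same bound holds for a context walk following its last $J_1m$ edges backwards. There are polynomially many paths, so whp each such piece is followed by some walk. The paths of length $R$ are covered as well, and Lemma 5 applies. ∎

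**Proof of the upper bound in Theorem 2.** If $\beta>1$, tour the whole graph. Otherwise allow all blocks with $m=2$, so that $g=d^{2\kappa}$. Choose the largest $J_0,J_1$ with
$$d^{2J_0}\le n^{\beta-\eta},\qquad d^{2J_1}\le n^{(\beta-\gamma-\eta)_+}.$$
Use depth $2J_0+\lfloor\log\log n\rfloor$ at $q$ and depth $2J_1$ at labeled nodes. The expected total length is at most $n^{\beta-\eta+o(1)}$, so whp the budget is not exhausted. The tours contain all admissible paths, and (1) with $\kappa$ in place of $s$ gives $g^{J_0+J_1}\ell/n\to\infty$. ∎

**Proof of Proposition 4.** Give each layer a third of the budget. Draw tags from $[n^3]$, so that they are distinct whp. In the first layer, the two relation types receive proposals from different tagged edges and can acquire distinct states. In the second, each node stores all tagged and typed walks through it, with their observed labels. In the third, walks from $q$ carry these records to $q$.

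The state of $q$ now determines the union $H$ of the second-layer walks that meet a third-layer query walk. This subgraph is independent of $(Y,\xi)$. By the two preceding proofs it satisfies Lemma 5, since the two pieces of an admissible path share a node. The output head approximates $f_H$ on the finite set of possible records. ∎

### A.3 Lower bound for Wander's sampler

Fix $\beta<\beta^\star(s,\gamma)$ and $B=2KS\le n^\beta$. Choose $a\in(s,1)$ with $\beta<\beta^\star(a,\gamma)$. Then, for some $c>0$,
$$B^{\max(1,2a)}+\ell B^a+\ell^{1-a}B^{2a}\le n^{1-c}.\tag{2}$$
Also $\zeta=\theta\,\mathbb E[N^{1-a}]<1$. Choose $T=O(\log n)$ with $\zeta^T\le n^{-2}$. Below, $\omega$ denotes a factor $(\log n)^{O(1)}$ that may change between occurrences.

Let $\mathcal G$ be the event that:

- the graph mixes as in (F2);
- no walk visits a node more than $\log^5n$ times;
- no labeled node starts more than $(1+K/\ell)\log^2n$ walks.

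This event holds whp. For the second condition, (F2) and $S\le n$ bound the expected number of visits from any starting state by $2\log^3n$. The strong Markov property then gives geometric tails on that scale. The third condition is a Chernoff bound.

**Decomposing the walks.** Fix a path $P=(q=v_0,\dots,v_t)$ with $t\le T$ and no labeled node before $v_t$. Condition on $P\subseteq G$, which leaves the other half-edges uniformly matched. Give $v_i$ the position
$$x_i=\sum_{j=1}^i\log N(v_j).$$

A *gate* is a half-edge at a node of $P$ that does not belong to $P$. Three further *start symbols* represent birth at $q$, birth at $v_t$ if it is labeled, and birth at another labeled node. Each walk alternates between two kinds of pieces.

- A *run* begins at an *entrance*, which is a gate or one of the first two start symbols. It follows $P$ for zero or more edges and leaves through a gate.
- An *excursion* begins at a gate or the third start symbol. It ends on arriving through a gate, which we then call *entered*.

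Entrances inherit the positions of their nodes. A run from $h$ reaches position $x$ with probability at most $\Delta e^{-|x-x_h|}$.

Sample in advance an independent stack of runs at each entrance. At each excursion source, sample a stack of random tapes, each specifying the choices for $S$ steps and, for the third symbol, the starting node. Walks consume these stacks in order, truncating their last piece. The run stacks are independent of the matching and the tapes.

On $\mathcal G$, only the first $K'=\lceil2K\log^5n\rceil$ tapes of any stack are used. Let $C(g,h)$ be the number of these tapes at source $g$ whose excursion ends at gate $h$.

**Lemma 6 (Large inflows are unlikely).** *Let $g_i\to h_i$ be boundedly many arcs from excursion sources to distinct gates, with no directed cycle or loop. For any $b_i>0$,*
$$\Pr[C(g_i,h_i)\ge b_i\text{ for all }i]\le\prod_i\frac{K'S}{nb_i}.$$

*Proof.* Fix the tapes and use a switching argument. Choose an arc $g\to h$, with threshold $b$, whose head is not the tail of any arc. Take a matching satisfying all constraints, and let $y$ be the partner of $h$.

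Since $2|E|\ge3n$ and $K'S=o(n)$, at least $n$ oriented edges $(z,z')$ avoid the nodes of $P$ and all the excursions under consideration. For any of them, replace $\{h,y\},\{z,z'\}$ by $\{h,z\},\{y,z'\}$.

An excursion counted by another arc neither starts nor ends at $h$, so it is unchanged. The excursions that went from $g$ to $h$ still depart through $y$. In the new matching, at most $K'S/b$ half-edges are departed through by $b$ or more excursions from $g$. The choice of $y$ determines the inverse switch.

Double counting shows that imposing this arc's constraint multiplies the probability by at most $K'S/(nb)$. Induct on the number of arcs. ∎

**Lemma 7 (Few gates are entered).** *For every $C_0$ there is a constant $k_0$ such that $\Pr[\mathcal G\text{ and more than }k_0\text{ gates are entered}]\le n^{-C_0}$.*

*Proof.* An entered gate is reached from a different source, from itself after at least $\log^3n$ steps, or from itself sooner. We bound the probability that $k$ gates are of one kind. There are $\omega$ choices of gates and sources.

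For the first kind, delete one arc from each directed cycle. At least $k/2$ arcs remain, and Lemma 6 gives $\omega(B/n)^{k/2}$.

For the second kind, condition on a graph that mixes. Each tape succeeds with probability at most $S/n$, and different gates use independent tapes. This gives $\omega(B/n)^k$.

For the third kind, choose one tape per gate. Expose only these excursions, in order, for at most $\log^3n$ steps each. If the earlier ones returned to their own gates, the next gate is still unexposed. Its excursion can return only by exposing an edge to $P$ or to a previously visited node. This has probability at most $\omega/n$, giving $\omega(K'/n)^k$ overall.

Since $B\le n^{1-c}$, a large constant $k$ and $k_0=3k$ suffice. ∎

We can now show that, up to logarithmic factors, walks arriving from the side do not improve the covering bound.

**Lemma 8 (Covering a path).** *Let $K_1=1+K/\ell$ if $v_t\in\Lambda$, and $K_1=1$ otherwise. For every $C_0$,*
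$$\Pr[P\subseteq H,\ \mathcal G\mid P\subseteq G]\le\omega\,(KK_1e^{-x_t})^a+2n^{-C_0}.$$

*Proof.* By Chernoff's bound, the following holds except with probability $n^{-C_0}$. For every entrance $g$, gate $h$ and $j\le n$, at most
$$(1+je^{-|x_g-x_h|})\log^2n$$
of the first $j$ runs at $g$ leave through $h$. Assume this event, $\mathcal G$, and that at most $k_0$ gates are entered. Let $A_h$ be the number of runs used at entrance $h$.

*Step 1: assigning a source to each inflow.* Form a directed multigraph on gates and start symbols, with separate arcs for runs and excursions. Weight each arc by the number of times the walks complete it.

Begin with the set of start symbols. Repeatedly select the heaviest arc of positive weight leaving the current set, and add its head $h$. Write $b_h$ for its weight. Every walk that touches $h$ must leave the current set along one of at most $\omega$ arcs. Each walk enters $h$ at most $\log^5n$ times, so $A_h\le\omega b_h$.

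Call an entered gate *external* if its selected arc is an excursion. The selected arcs $g\to h$ of external gates are acyclic and satisfy
$$C(g,h)\ge A_h/\omega.\tag{3}$$
For any other entered gate $h$, the selected arc is a run from an earlier entrance $g$. Therefore
$$A_h\le\omega\big(1+A_ge^{-|x_g-x_h|}\big).\tag{4}$$
Iterating at most $k_0$ times, we may take $g$ in (4) to be external or a start symbol.

*Step 2: the uncovered length.* For each used entrance, round $A_h$ up to a power of two $\bar A_h$, and put
$$I_h=[x_h-\log\bar A_h,\ x_h+\log\bar A_h].$$
Let $u$ be the length of $[0,x_t]\setminus\bigcup_hI_h$.

By (4), the interval of a non-external gate either has length $O(\log\log n)$ or lies within $O(\log\log n)$ of the interval of an external gate or start symbol. The start symbols cover length at most $\log(\omega KK_1)$ inside $[0,x_t]$. Hence
$$e^{-u}\le\omega\,KK_1e^{-x_t}\prod_{h\text{ external}}\bar A_h^2.\tag{5}$$

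*Step 3: the union bound.* Fix the used entrances, the values $\bar A_h$, and the external gates with their acyclic selected arcs, subject to (5). There are $\omega$ choices.

A run moves in only one direction. So the probability that the first $\bar A_h$ runs at $h$ reach both $x_h-y$ and $x_h+y'$ is at most
$$\min(1,\Delta\bar A_he^{-y})\min(1,\Delta\bar A_he^{-y'})\le\Delta^2e^{-(y-\log\bar A_h)_+-(y'-\log\bar A_h)_+}.$$
The exponent is minus the length reached outside $I_h$. If $P\subseteq H$, the reached intervals cover $[0,x_t]$. Their endpoints have $\omega$ choices, so this has probability at most $\omega e^{-u}\le\omega e^{-au}$.

This event depends only on the run stacks. The event (3), with $\bar A_h$ in place of $A_h$, depends only on the matching and tapes. By independence, Lemma 6 and (5), their joint probability is at most
$$\omega\,(KK_1e^{-x_t})^a\prod_{h\text{ external}}\frac{B\,\bar A_h^{2a-1}}n.$$
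Since $1\le\bar A_h\le2B$, every factor in the product is at most one by (2). ∎

**Proof of the lower bound in Theorem 1.** If $q$ connects to $\Lambda$, some open path in $H$ either first reaches $\Lambda$ within $T$ steps or avoids it for $T$ steps. Sum Lemma 8 over these paths, with $C_0$ large enough to absorb their polynomial expected number. The weight $e^{-ax_t}$ gives each inner node the factor $N(v)^{-a}$. The counting rule therefore bounds the connection probability by
$$\omega\,\frac\ell nK^a(1+K/\ell)^a\sum_{t\le T}\zeta^t+\omega K^a\zeta^T+o(1).$$
This tends to zero by (2), and (F1) gives the lower bound.

Finally, $\beta^\star(s,\gamma)<1$ is equivalent to $s>(1-\gamma)/(2-\gamma)$. Since $\mathbb E[N^{1-a}]$ decreases in $a$, this is the stated moment condition. ∎

### A.4 Lower bound for all structural samplers

Fix $\beta<\beta^\star(\kappa,\gamma)$ and $B=\lfloor n^\beta\rfloor$. Choose $\mu\in(\theta,1)$ and $D>d$ close enough to $\theta$ and $d$ that $a=\log(D\mu)/\log D$ satisfies (2).

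For a subgraph $H$, let $U$ be the set of endpoints of its edges. Define
$$\Phi(x,y)=\mu^{\operatorname{dist}_H(x,y)},\qquad\chi(\Gamma)=\sum_{y\in V}\mu^{\operatorname{dist}_H(\Gamma,y)}.$$
The next lemma rests on the square-root growth of small subgraphs, a phenomenon familiar from Kahale (1995).

**Lemma 9 (Small subgraphs).** *Whp, every $H\subseteq G$ with at most $B$ edges and every $\Gamma\subseteq V$ satisfy*
$$\chi(\Gamma)\le|\Gamma|+n^{o(1)}|\Gamma|^{1-a}B^a,\qquad\sum_{x,y\in U}\Phi(x,y)\le n^{o(1)}B^{\max(1,2a)}.$$

*Proof.* Until it has found $2B$ nodes, breadth-first search is dominated by a branching process with bounded offspring and mean in $(d,D)$. Its normalized size has bounded moments of every order. A union bound shows that whp every radius-$t$ ball in every such $H$ has at most $n^{o(1)}D^t$ nodes.

Distances above a large multiple of $\log n$ contribute negligibly to both sums. Each other distance $t\ge1$ contributes at most
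$$\mu^t\min(n^{o(1)}|\Gamma|D^t,2B)\le n^{o(1)}|\Gamma|^{1-a}B^a$$
to $\chi(\Gamma)$. This proves the first bound.

The probability that some $k\le2B$ nodes span at least $j$ edges is at most $\binom nk2^{\Delta k}(\Delta k/n)^j$. Take $j=\lfloor(1+\eta)k\rfloor+1$ with $\eta=C/\log n$. Since $j-k\ge(1+\eta k)/2$, the sum over $k$ tends to zero for large $C$. So whp every subgraph of $H$ has at most $1+\eta$ edges per node.

By the fractional Hall theorem, each edge can be split between its endpoints with load at most $1+\eta$ per node. Dividing by $1+\eta$ gives a fractional matching of edges to nodes, which is the mean of a random matching. Orient each matched edge away from its matched node. Out-degrees are then at most one, and each edge is unoriented with probability at most $\eta$. A path of length $t=O(\log n)$ thus has $O(1)$ unoriented edges with probability at least $1/2$.

Let $O$ be the adjacency matrix of this orientation on $U$. The row sums of $O^i$ are at most one and its column sums are bounded by ball sizes, so $\|O^i\|_2\le n^{o(1)}D^{i/2}$. A fully oriented stretch of a path points first forward and then backward, so it is counted by some $O^i(O^\top)^j$. An unoriented edge is counted by the adjacency matrix of $H$, which has norm at most $\Delta$.

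Summing over the polylogarithmically many patterns, $H$ has at most $n^{o(1)}BD^{t/2}$ paths of length $t$. The second bound follows from
$$\mu^t\min(B^2,BD^{t/2})\le B^{\max(1,2a)}.\qquad∎$$

We next pass from shortest paths to all paths. Let $z_\Gamma(y)$ be the sum of $\theta^{|P|}$ over paths in the trace from $\Gamma$ to $y$, including paths of length zero. Put $\Sigma(\Gamma)=\sum_yz_\Gamma(y)$.

**Lemma 10 (Adaptive path sums).** *For any structural sampler and fixed nonempty $\Gamma$, the ratio $\Sigma(\Gamma)/\chi(\Gamma)$ is bounded in probability.*

*Proof.* Fix the sampler's randomness. We may assume it queries exactly $B$ unexposed half-edges. Let $H_i$ be its trace after $i$ queries.

A *virtual edge* is a pair $(h,w)$, joining the node of the half-edge $h$ to $w\in V$. Let $\mathcal V$ be the set of all virtual edges, and let $\mathcal V_i$ contain those whose $h$ is among the first $i$ queries. Write $\partial F$ for the odd-degree nodes of an edge set $F$, and $\oplus$ for symmetric difference. For $X\subseteq V$, put
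$$Z_i(X)=\sum_{x\in\Gamma}\ \sum_{F\subseteq H_i:\ \partial F=X\oplus\{x\}}\theta^{|F|}.$$
Let $\tau_i(X)$ be the least size of a set $F$ in this sum, or $\infty$ if there is none. For constants $A$ and $p\ge2$, define
$$W_i(X)=\sum_{F\subseteq\mathcal V_i}(A/n)^{|F|}\mu^{\tau_i(X\oplus\partial F)},\qquad\psi_i(X)=\frac{Z_i(X)^p}{W_i(X)^{p-1}},$$
with $0/0=0$.

Suppose the next query is at node $u$. It returns each node $w$ with probability at most $\Delta/n$. Write $w^*$ for the returned node and $X_w=X\oplus\{u\}\oplus\{w\}$. Then
$$Z_{i+1}(X)=Z_i(X)+\theta Z_i(X_{w^*}),$$
$$W_{i+1}(X)\ge\max\Big\{W_i(X)+\frac An\sum_wW_i(X_w),\ \mu W_i(X_{w^*})\Big\}.$$

Use $(z+\theta y)^p\le z^p+C_pz^{p-1}y+2(\theta y)^p$. For the last term use the second lower bound on $W_{i+1}$, and for the other two use the first. Those two terms have conditional mean at most $\big(Z_i(X)+\frac{C_p\Delta}n\sum_wZ_i(X_w)\big)^p$. The function $(z,w)\mapsto z^p/w^{p-1}$ is convex and homogeneous of degree one, hence subadditive. Therefore
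$$\mathbb E_i\psi_{i+1}(X)\le\psi_i(X)+\frac{c_1}n\sum_w\psi_i(X_w),\qquad c_1=2\Delta\theta^p\mu^{1-p}+(C_p\Delta)^pA^{1-p}.$$
Since $\theta<\mu$, we can choose an integer $p$, and then $A$, so that $c_1\le1/(4\Delta)$.

It follows that
$$\sum_{F\subseteq\mathcal V\setminus\mathcal V_i}(c_1/n)^{|F|}\psi_i(X\oplus\partial F)$$
is a supermartingale, whatever the order of queries. Initially, $\psi_0$ is the indicator of the singletons in $\Gamma$. A set with boundary $\{x\}\oplus\{y\}$ splits into a path from $x$ to $y$ and cycles. The total virtual weight between two nodes is at most $1/(2n)$. Hence
$$\mathbb E\sum_y\psi_B(\{y\})\le|\Gamma|\Big(\sum_{k\ge0}2^{-k}\Big)\exp\Big(\sum_{k\ge1}2^{-k}\Big)=2e|\Gamma|.\tag{6}$$

To bound $W_B(\{y\})$, join its virtual set $F$ to a minimizing set of real edges. Split the union into a path from $\Gamma$ to $y$ and cycles, and bound the length of each real stretch below by a distance. With $\phi(y)=\mu^{\operatorname{dist}_H(\Gamma,y)}$ and $L=\frac{A\Delta}n(\mathbf 1_U\mathbf 1^\top+\mathbf 1\mathbf 1_U^\top)$, this gives
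$$\sum_yW_B(\{y\})\le\exp\Big(\sum_{k\ge1}\operatorname{tr}\big((L\Phi)^k\big)\Big)\sum_{k\ge0}\phi^\top(L\Phi)^k\mathbf 1.$$

By Lemma 9 and (2), whp $\delta=\mathbf 1_U^\top\Phi\mathbf 1_U/n=o(1)$. Nodes outside $U$ are isolated in $H$. The range of $L\Phi$ lies in the span of $\mathbf 1_U$ and $\mathbf 1$, where it acts by a nonnegative matrix bounded entrywise by
$$A\Delta\begin{pmatrix}\delta&2\\\delta&\delta\end{pmatrix}.$$
The square of this matrix has entries $O(\delta)$, so $\sum_yW_B(\{y\})=O(\chi(\Gamma))$. Finally, Hölder's inequality gives
$$\Sigma(\Gamma)\le\sum_yZ_B(\{y\})\le\Big(\sum_y\psi_B(\{y\})\Big)^{1/p}\Big(\sum_yW_B(\{y\})\Big)^{1-1/p}.$$
Combine this with (6) and $|\Gamma|\le\chi(\Gamma)$. ∎

**Proof of the lower bound in Theorem 2.** Let $\Pi_i$ be the total $\theta$-weight of paths from $q$ to $\Lambda$ in $H_i$. A query at $u$ increases it in conditional expectation by at most
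$$\frac\Delta n\big(z_{\{q\}}(u)\,\Sigma(\Lambda)+\Sigma(\{q\})\,z_\Lambda(u)\big),$$
evaluated in the current trace. These path sums only grow, and each node is queried at most $\Delta$ times. So the conditional expectations sum to at most $2\Delta^2\Sigma(\{q\})\Sigma(\Lambda)/n$, evaluated in the final trace.

By Lemmas 9 and 10 and (2), this tends to zero in probability. Stop just before the sum of conditional expectations exceeds $\varepsilon^2$. Markov's inequality gives $\Pr[\Pi_B>\varepsilon]\le\varepsilon+o(1)$. The conditional connection probability is at most $\min(1,\Pi_B)$, so (F1) completes the proof. ∎

### A.5 The separation

**Proof of Corollary 3.** Jensen's inequality gives $\mathbb E[N^{1-\kappa}]\le d^{1-\kappa}$, with equality only for constant $N$. Thus $s\le\kappa$, with the same equality condition. Both nonconstant terms of $\beta^\star(a,\gamma)$ strictly decrease in $a$, which proves the first claim.

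For the second, assume $\varepsilon<1$. Take $\lambda=1/2$, $\gamma=1-\varepsilon/2$ and $s_0=(1-\gamma)/(2-\gamma)$. For a large integer $Q$, let $N=Q$ with probability $Q^{s_0-1}$, and $N=2$ otherwise. Then $\theta\,\mathbb E[N^{1-s_0}]\le3/4$, so $s<s_0$ and $\beta^\star(s,\gamma)=1$.

On the other hand, $d\ge Q^{s_0}$, so $\kappa=1-\log4/\log d$ exceeds $1/2$ for large $Q$. Hence $\beta^\star(\kappa,\gamma)\le(1-\gamma)/\kappa<\varepsilon$. ∎
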